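# Flow Smoothing: Certified Robustness against Simultaneous Word-Level Attacks, with Tight Query Exponents in Bounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker may replace every word of a text by a synonym, move every word a few positions, and insert or delete some words. Gaussian smoothing loses a factor $\sqrt n$ in per-word radius when all $n$ words are attacked. We introduce flow smoothing, which passes random numbers of words between neighboring clusters. Suppose that a text has $D$ clusters of words that are close in meaning and position. At a constant prediction margin, noise of size $\lambda$ then certifies a per-word radius of order $\lambda/(\sqrt D\,2^{\log^* n})$. This holds for vocabularies of bounded doubling dimension, including all vocabularies without synonyms, and with polylogarithmic losses for arbitrary vocabularies. In bounded dimension, $k$ insertions and deletions can also be certified by corrupting $O(kD)$ words.

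In bounded dimension we also prove matching lower bounds. They apply to every black-box defense that certifies radius $r$ whenever the base classifier tolerates changes of size $\lambda$ and $R$ corrupted words. For texts with at most $H$ clusters in each window of $\lambda$ positions, and $D=nH/\lambda$, the optimal number of queries is, up to a constant factor,
$$\exp\Big(\Theta\big(D\cdot 4^{\log^*(n/(D+R))}\cdot r^2/\lambda^2\big)\Big).$$
This assumes $H$ well-separated words, $2\le H\le\lambda\le n/30$, $C\min\{H,\log n\}\le r\le c\lambda2^{-\log^*n}$, and $CkD\le R\le cn$.

## 1. Introduction

Four word-level operations are commonly used to fool text classifiers: synonym substitution, reordering, insertion, and deletion. Randomized smoothing [2] can protect a classifier of any architecture. In Text-CRS, Zhang et al. [1] express each operation through a permutation and a change of embeddings, and choose a noise for each. Their certificate for all four operations shuffles the entire text and adds Gaussian noise. Deletion smoothing [4–6] retains word order, but charges one edit for every changed word.

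Three questions remain. First, must the per-word radius decay as $1/\sqrt n$ when all words are attacked together? Second, how much word order must be given up to certify all four operations? Third, could another noise, or a defense other than smoothing, do better?

We answer these questions for vocabularies of bounded doubling dimension. The cost of certification is governed by the number of clusters of similar, nearby words. A cluster of $t$ words counts as $4^{\log^*t}$ dimensions instead of $t$, and this slowly growing factor is necessary. Our contributions are as follows.

- We give an order-aware noise that certifies simultaneous substitution and reordering of all words. For an arbitrary vocabulary $\Sigma$, it loses a factor $O(\log^5|\Sigma|)$ and counts clusters at a logarithmically finer scale (Theorem 1).
- In bounded dimension, one noise certifies all four operations jointly (Theorem 2).
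- In bounded dimension and in the parameter range of the abstract, this noise attains the optimal query exponent among all black-box defenses, up to constant factors (Theorem 3).
- On synonym graphs of bounded dimension and large diameter, and without insertions or deletions, it attains the optimal exponent in the neighborhood of every individual text, for $r\le c\lambda2^{-\log^*n}$ (Theorem 4).

The results are theoretical. Constants are not optimized, and we report no experiments.

## 2. Preliminaries

### 2.1. Text Classification

A text is a sequence $x\in\Sigma^n$, padded or truncated to length $n$. The finite vocabulary $\Sigma$ carries a metric $\rho$, such as embedding distance. A base classifier $h$ maps texts to a set of at least two labels.

We identify $x$ with its $n$ *tokens* $(i,x_i)$ in the space $X=[n]\times\Sigma$, where
$$d\big((i,w),(j,w')\big)=\max\{\gamma|i-j|,\ \rho(w,w')\}.$$
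The parameter $\gamma\ge0$ is the price of moving by one position. The case $\gamma=0$ ignores order, as the full shuffle of [1] does.

The vocabulary has *bounded dimension* if every ball is covered by $2^{d_0}$ balls of half the radius, for a fixed $d_0$. A vocabulary without synonyms is modeled by placing its words far apart on a line, so it has bounded dimension whatever its size. The letters $c,C$ denote small and large positive constants. In statements about bounded dimension they may depend on $d_0$.

### 2.2. Threat Model

Let $B(x;r,k)$ be the set of texts $x'$ such that all but $k$ tokens of $x$ can be matched to distinct tokens of $x'$ at distance at most $r$. This relation is symmetric, and both parameters add under composition.

The set contains every attack that replaces each word by a word within distance $r$, makes $k$ insertions or deletions, and leaves each surviving word within $r/\gamma$ positions of where it started.

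### 2.3. Randomized Smoothing for Certified Defense

A noise $\mathcal N$ maps a text to a random text. The smoothed classifier is $g(x)=\arg\max_y\Pr[h(\mathcal N(x))=y]$. Let $p_A\ge p_B$ be the two largest label probabilities at $x$.

We compare distributions by the Bhattacharyya coefficient $\mathrm{BC}(P,P')=\int\sqrt{dP\,dP'}$. We write $\mathrm{BC}(x,x')$ for the coefficient of $\mathcal N(x)$ and $\mathcal N(x')$. The coefficient is jointly concave, multiplies over independent components, and cannot decrease under post-processing. For a two-stage experiment, it is at least the first-stage coefficient times the smallest second-stage coefficient over the common first-stage outcomes.

If some label ties or overtakes $g(x)$ at $x'$, then the square roots of these two labels' probabilities change by at least $\sqrt{p_A}-\sqrt{p_B}$ in total. Since $2(1-\mathrm{BC})=\|\sqrt P-\sqrt{P'}\|_2^2$, it follows that
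$$1-\mathrm{BC}(x,x')<\tfrac14(\sqrt{p_A}-\sqrt{p_B})^2\quad\Longrightarrow\quad g(x')=g(x).\tag{1}$$

**Definition 1 (Black-box defense).** A defense is a randomized algorithm that receives $x$, queries $h$ adaptively, and returns a label or abstains.

- It is *$(r,k)$-sound* if for every $h$ there is a classifier $g$ with the following property. On every $x$, with probability at least $3/4$, the defense abstains or returns a label that $g$ takes throughout $B(x;r,k)$.
- It is *$(\lambda,R)$-complete* on a class $\mathcal X$ if it returns $y$ with probability at least $3/4$ whenever $x\in\mathcal X$ and $h\equiv y$ on $B(x;\lambda,R)$.

Let $Q(\mathcal X;r,k;\lambda,R)$ be the least number of queries of a defense with both properties.

Thus $(r,k)$ describes the attack, and $(\lambda,R)$ describes what the base classifier is expected to tolerate. Soundness assumes nothing about $h$.

## 3. The Flow Smoothing Framework

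### 3.1. Challenges in Certified Defense Design

An attacker can push all $t$ words of a cluster in the same direction. Hiding this requires noise of order $t$ in the word counts, whereas independent noise supplies order $\sqrt t$. Enlarging the noise raises two difficulties.

- **The noise level depends on the input.** It must follow the local number of words, which the attacker can change by a large factor.
- **Words must stay close.** A small relative error in the counts can force some word to travel a long way.

We choose noise levels by a stable interior-point procedure. We then add the noise as a flow between neighboring regions, so that it cancels inside any union of regions.

### 3.2. Effective Dimension

Let $N_0=1$ and $N_{i+1}=2^{N_i}$. Let $\log^*t$ be the least $i\ge0$ with $t\le N_i$, and put $\omega(t)=4^{\log^*t}$.

**Definition 2.** Consider all partitions of the tokens of $x$ into clusters $G$ of diameter at most $\ell$. Let $D_\ell(x)$ be the least number of clusters, and let
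$$E_\ell(x;K)=\min\sum_G\omega(|G|/K),\qquad E_\ell(x)=E_\ell(x;1).$$

We have $D_\ell(x)\le E_\ell(x)\le\min\{n,\ D_\ell(x)\,\omega(n)\}$. When $\gamma=0$, $D_\ell(x)$ is at most the number of distinct words. In bounded dimension, changing $\ell$ by a constant factor changes $D_\ell$ and $E_\ell$ by constant factors, because each cluster can be split into boundedly many smaller ones.

### 3.3. Framework Overview

Fix a partition of $X$ into *cells* of diameter at most $\Delta\ge\ell$ such that every ball of radius $2\ell$ meets at most $m$ cells.

In bounded dimension, the Voronoi cells of a maximal $\ell$-separated set give $\Delta=2\ell$ and $m\le C$. We then put $L=1$.

In general, put $L=\log_2(2|\Sigma|)$. Jia et al. [19] show that, for every $\Delta$, a metric on $\Sigma$ has a partition into sets of diameter at most $\Delta$ such that each ball of radius $\Delta/(CL)$ meets at most $CL$ sets. Taking products with intervals of $\lfloor\ell/\gamma\rfloor+1$ positions (one interval if $\gamma=0$) gives $\Delta=CL\ell$ and $m\le CL$.

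In either case, choose $\ell$ so that $\lambda=360\Delta$, and set $a=\ell/7$ and $\varepsilon=1/(2m^2)$.

A point $u$ is shared among cells $z$ with weights $\varphi_z(u)$ that are proportional to $(1-d(u,z)/a)_+$ and sum to one. The *load* of a measure $\nu$ on $X$ is the vector $y(\nu)=\sum_u\nu(u)\varphi(u)$. A text is treated as the counting measure of its tokens.

For a pair $e=\{z,z'\}$ of distinct cells, define
$$d_e(u)=\max\{d(u,z),d(u,z')\},\qquad M_e^\nu(t)=\nu\{u:d_e(u)\le t\}.$$
The pair is an *edge* if $d_e(u)\le\ell$ for some $u\in X$. In bounded dimension this graph on the cells has bounded degree. Orient each edge arbitrarily and write $\partial e=\mathbf 1_z-\mathbf 1_{z'}$.

The noise $\mathcal N_K$ perturbs the load by a random flow along the edges and decodes the result into a text. The integer $K\ge0$ controls additional noise that hides insertions and deletions. Algorithm 1 gives the details.

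## 4. Flow-based Randomized Smoothing

### 4.1. Certified Robustness to Substitution and Reordering

**Theorem 1.** *For every vocabulary and every $\gamma\ge0$, the output of $\mathcal N_0(x)$ always lies in $B(x;\lambda,0)$. For $x'\in B(x;r,0)$,*
$$1-\mathrm{BC}(x,x')\le CL^{10}E_\ell(x)\,r^2/\lambda^2,\qquad\text{where }\ell=\Theta(\lambda/L).$$
*Hence the smoothed classifier is constant on $B(x;r,0)$ for all*
$$r<\mathtt{RAD}=\frac{c\,\lambda\,(\sqrt{p_A}-\sqrt{p_B})}{L^5\sqrt{E_\ell(x)}}.$$
*In bounded dimension, if $r\le c\lambda2^{-\log^*n}$, then also $\mathrm{BC}(x,x')\ge\exp(-CE_\lambda(x)r^2/\lambda^2)$.*

*Proof.* See Appendix A.3.

For a fixed vocabulary and $\gamma=0$, the radius therefore decays with the length no faster than $2^{-\log^*n}$.

### 4.2. Certified Robustness to All Four Operations

**Theorem 2.** *Let $\Sigma$ have bounded dimension, let $K\ge1$, and let $r\le c\lambda2^{-\log^*n}$. The output of $\mathcal N_K(x)$ always lies in $B(x;\lambda,CKD_\lambda(x))$. For $x'\in B(x;r,k)$,*
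$$\mathrm{BC}(x,x')\ge(1-Ck/K)\exp\big(-CE_\lambda(x;K)\,r^2/\lambda^2\big).$$
*Hence the smoothed classifier is constant on $B(x;r,k)$ if*
$$E_\lambda(x;K)\,r^2/\lambda^2+k/K<c\,(\sqrt{p_A}-\sqrt{p_B})^2.$$

*Proof.* See Appendix A.4.

Apart from the corrupted words, this noise keeps each word within $\lambda/\gamma$ positions of its place.

### 4.3. Optimality among Black-Box Defenses

Let $\mathcal X_H$ be the class of texts in which the words of any $\lambda$ consecutive positions can be covered by $H$ sets of diameter at most $\lambda$. Without synonyms, this says that each such window has at most $H$ distinct words.

**Theorem 3.** *Let $\gamma=1$, let $2\le H\le\lambda\le n/30$ with $H,\lambda$ integers, and put $D=nH/\lambda$. Suppose that $\Sigma$ has bounded dimension and contains $H$ words at pairwise distance more than $4\lambda$. Write $Q=Q(\mathcal X_H;r,k;\lambda,R)$.*

*(a) If $65\min\{H,\log_2n\}\le r\le c\lambda2^{-\log^*n}$ and $CkD\le R\le cn$, then*
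$$c\,\Phi-C\le\ln Q\le C\,\Phi+C,\qquad\Phi=D\cdot4^{\log^*(n/(D+R))}\cdot\frac{r^2}{\lambda^2}.$$
*The case $k=R=0$ is included. The upper bound does not need the lower limit on $r$.*

*(b) For all $r\ge0$ and $k,R\ge1$, we have $Q\ge c\min\{D,\ kD/R,\ n/R\}$.*

*Proof.* See Appendix A.7.

Part (a) determines how much word order must be sacrificed. Within its range, and with $k=R=0$, a bounded number of queries suffices exactly when
$$\lambda^3\gtrsim nHr^2\,4^{\log^*(\lambda/H)}.$$
Unrestricted texts have $H=\lambda$ and need $\lambda\gtrsim r\sqrt n$. If windows obey Heaps' law $H=\lambda^\beta$, the threshold is $(nr^2)^{1/(3-\beta)}$, up to a factor $2^{O(\log^*n)}$.

Part (b) shows that, for large $D$, a defense with boundedly many queries needs $R\gtrsim\min\{kD,n\}$. The corruption in Theorem 2 therefore has the right order.

### 4.4. Optimality near Every Text

**Theorem 4.** *Let $\lambda$ and $r$ be integers with $1\le r\le c\lambda2^{-\log^*n}$. Let $\rho$ be the shortest-path metric of a connected graph of bounded dimension and diameter at least $40\lambda$. For every $\gamma\ge0$ and every text $x$,*
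$$c\,E_\lambda(x)\frac{r^2}{\lambda^2}-C\ \le\ \ln Q\big(B(x;70\lambda,0);\,r,0;\,\lambda,0\big)\ \le\ C\,E_\lambda(x)\frac{r^2}{\lambda^2}+C.$$

*Proof.* See Appendix A.8.

Correlation between words is essential here. Let $\gamma=0$, and suppose that each word $w$ is replaced independently by a sample from a law $P_w$ supported within distance $\lambda$ of $w$. Take $J=\lfloor2\lambda/r\rfloor+1$ steps of length $r$ along a shortest path. The laws at the two ends are disjoint. By the triangle inequality for Hellinger distance, some step $w,w'$ has $1-\mathrm{BC}(P_w,P_{w'})\ge J^{-2}$.

The texts consisting of $n$ copies of $w$ and of $w'$ then have $\mathrm{BC}\le\exp(-nr^2/(9\lambda^2))$, with or without a shuffle. Flow smoothing gives $\mathrm{BC}\ge\exp(-C4^{\log^*n}r^2/\lambda^2)$ on the same pair.

## 5. Algorithms

### 5.1. Sampling

The subroutine $\mathrm{Scale}$, built in Lemma 2, receives a nondecreasing infinite list $\tau$ with values in $[0,\ell]$ that is eventually equal to $\ell$. It returns a random integer between $\#\{i:\tau_i\le2a\}$ and $\#\{i:\tau_i\le5a\}$.

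**Algorithm 1: the noise $\mathcal N_K(x)$.**

1. Independently for each edge $e$, sort the values $\min\{d_e(u),\ell\}$ over the tokens $u$ of $x$. Extend this list $\tau$ by copies of $\ell$.
   - If $K=0$, put $s_e=\mathrm{Scale}(\tau)$.
   - If $K\ge1$, draw independent uniform integers $i_j\in(K2^{j-1},K2^j]$ for $j\ge1$, and let $j^*=\mathrm{Scale}(\tau_{i_1},\tau_{i_2},\dots)$. Put $s_e=K2^{j^*-1}$ if $j^*\ge1$, and $s_e=0$ otherwise.
2. Draw independent $Z_e,Z_z$ with density $\cos^2(\pi t/2)$ on $[-1,1]$, and put
$$\tilde y=y(x)+\sum_e\varepsilon(s_e+K)Z_e\,\partial e+\sum_zKZ_z\mathbf 1_z.$$
3. Using only $(s,\tilde y)$, find a nonnegative measure $\nu$ of mass $n$ and numbers $\xi_e,\zeta_z$ such that
$$M_e^\nu(\ell)\ge s_e,\qquad|\xi_e|\le\varepsilon(s_e+K),\qquad|\zeta_z|\le K,\qquad\tilde y=y(\nu)+\sum_e\xi_e\,\partial e+\zeta.$$
4. Round $\nu$ to a text as in Lemma 4.

In both cases of Step 1, the guarantee of $\mathrm{Scale}$ gives
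$$s_e\le M_e^x(\ell),\qquad M_e^x(2a)\le4(s_e+K).\tag{2}$$
Step 3 is a linear program of size polynomial in $n$ and $|\Sigma|$. It is feasible because $\nu=x$ satisfies it.

### 5.2. Certified Inference

The radii in Theorems 1 and 2 can be used with the usual Monte Carlo confidence bounds on $p_A$ and $p_B$ [2]. Any admissible clustering gives an upper bound on the effective dimension, and hence a valid certificate. For Theorems 3 and 4, the defense instead returns a label only if all samples agree (Lemma 5).

## 6. Related Work

**Certified defenses against word-level operations.** SAFER [3] treats synonym substitution with independent noise. Text-CRS [1] supplies the four operations and the position–embedding viewpoint used here. RS-Del, CERT-ED, and AdaptDel [4–6] certify edit distance. Chen et al. [7] and Delattre et al. [8] obtain tight certificates for given discrete or hybrid noises. We optimize over all black-box defenses.

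**Limits and geometry of smoothing.** The square-root barrier for $\ell_\infty$ attacks is due to [9–11]. Schuchardt and Günnemann [12] use permutation invariance to enlarge a Gaussian certificate to its orbit. Adding noise to flows is an idea of Levine and Feizi [13], who use a fixed noise level for 1-Wasserstein attacks on images. Our attack and distortion both constrain the largest movement, which calls for input-dependent levels and Lemma 3.

**Ideas from differential privacy and algorithms.** Input-dependent noise levels go back to smooth sensitivity [14]. Lemma 1 is a Hellinger version of the recursion of Beimel, Nissim, and Stemmer [15]. Cohen et al. [17] established the rate $\widetilde\Theta(2^{\log^*})$ for private quasi-concave optimization in one variable. Lemma 7 adapts the nested-prefix lower-bound construction of [16, 17]. Distortion by dropping and moving items appears in [18].

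Lemma 6 follows the query-overlap reasoning used for local Lipschitz filters [20]. Lemma 9 tensorizes operator norms in the spirit of [21]. The tree rounding in Lemma 4 is in the style of [22].

## 7. Conclusion

In bounded dimension and in the stated parameter ranges, the cluster structure of a text determines the cost of black-box certification, and flow smoothing attains the optimal exponent up to constants. For arbitrary vocabularies we have proved only the upper bound for substitution and reordering. The exact dependence on a high-dimensional vocabulary remains open, as does the lower bound of Theorem 3(a) for smaller $r$.

## Appendix A. Proofs

Since $N_i^2\le N_{i+1}$, we have $\omega(t^2)\le4\omega(t)$. Also $\omega(v)\le16v$ for $v\ge1$. Using $vt\le\max\{v,t\}^2$ when $v\ge1$, and monotonicity otherwise, we obtain
$$\omega(vt)\le4\omega(t)+64v,\qquad\text{and hence}\qquad\omega\Big(\sum_it_i\Big)\le68\sum_i\omega(t_i).\tag{3}$$
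In particular, changing the argument of $\omega$ by a constant factor changes its value by at most a constant factor.

### A.1. Choosing the Noise Levels

**Lemma 1.** *For every $i\ge0$ there is a procedure that receives reals $t_1\le\dots\le t_{N_i}$ and returns $s\in\{0,\dots,N_i\}$ with $t_s\le a$ and $t_{s+1}\ge-a$. Here $t_0=-\infty$ and $t_{N_i+1}=\infty$. On two lists at sup-distance at most $r$, its output laws satisfy $1-\mathrm{BC}\le147\cdot4^ir^2/a^2$.*

*Proof.* Fix $\alpha>0$. Put $\alpha_i=(3/2)^i\alpha$, $w_0=\alpha$, and $w_i=2w_{i-1}+2\alpha_i$. Then $w_i\le7\cdot2^i\alpha$.

Let $\psi(s)=\max\{0,t_s,-t_{s+1}\}$. This function vanishes at some $s_0$, is nonincreasing up to $s_0$, and is nondecreasing afterwards. It differs by at most $r$ between the two lists.

We construct a level-$i$ procedure whose output satisfies $\psi(s)\le w_i$. It finds at most three candidates, one of which has $\psi\le w_i-\alpha_i$. It then outputs a candidate with probability proportional to $(w_i-\psi(s))_+^2$. At level $0$ the candidates are $0$ and $1$.

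At level $i\ge1$, let $v_j=\min\{\psi(s):2^j\mid s\}$ for $0\le j\le N_{i-1}$. These values are nondecreasing, $v_0=0$, and each differs by at most $r$ between the two lists. Apply level $i-1$ to $(v_j-\alpha_i-w_{i-1})_{j\ge1}$. It returns $j$ with $v_j\le w_i-\alpha_i$, and with $v_{j+1}\ge\alpha_i$ unless $j=N_{i-1}$.

If $j=N_{i-1}$, take the candidates $0$ and $N_i$. Otherwise the interval $\{\psi<\alpha_i\}$ lies strictly between consecutive multiples $p$ and $p+2^{j+1}$ of $2^{j+1}$. Take the candidates $p$, $p+2^j$, and $p+2^{j+1}$. In both cases some candidate attains $v_j$.

Suppose that $r<\alpha$ and that both lists produce the same $j$. A zero of either function $\psi$ lies in the other's interval $\{\psi<\alpha_i\}$, so the candidates coincide. Let $V,V'$ be the two vectors of values $(w_i-\psi)_+$ on the candidates. Both have norm at least $\alpha_i$, so the final choice satisfies
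$$1-\mathrm{BC}=\frac12\left\|\frac V{\|V\|}-\frac{V'}{\|V'\|}\right\|^2\le\frac{\|V-V'\|^2}{2\|V\|\|V'\|}\le\frac{3r^2}{2\alpha_i^2}.$$
Summing over levels gives $1-\mathrm{BC}\le3r^2/\alpha^2$. This bound is trivial for $r\ge\alpha$. Finally take $\alpha=a/(7\cdot2^i)$. ∎

**Lemma 2.** *There is a procedure $\mathrm{Scale}$ with the output guarantee of Section 5.1 and the following property. If $\tau$ has $N$ entries below $\ell=7a$ and $\|\tau-\tau'\|_\infty\le r\le a$, then $1-\mathrm{BC}\le150\,\omega(N)r^2/a^2$. If $N=0$, the two outputs coincide.*

*Proof.* Let $\vartheta$ equal $0$ up to $5a$, equal $\pi/2$ from $6a$ on, and be linear in between. Put $N_{-1}=0$. For $i=-1,0,1,\dots$, stop with probability $\sin^2\vartheta(\tau_{N_i+1})$. On stopping at $-1$, return $0$. On stopping at $i\ge0$, return the output of Lemma 1 on $\tau_1-4a,\dots,\tau_{N_i}-4a$.

Stopping at $i$ implies $\tau_{N_i+1}>5a$. Hence the output $s$ satisfies $\tau_{s+1}\ge3a$, and $\tau_s\le5a$ if $s\ge1$. This is the output guarantee.

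If $N=0$, both runs stop at $-1$. Otherwise both stop by level $\log^*N$. Each of the $\log^*N+2$ coins contributes at most $\pi^2r^2/(8a^2)$ to $1-\mathrm{BC}$. Adding the bound of Lemma 1 finishes the proof. ∎

### A.2. Bounding the Distortion

For a set $A$ of cells, let $A^j$ be the set of cells within $j$ edges of $A$. Let $\nu$ be any solution of Step 3, and write $y=y(x)$ and $y^*=y(\nu)$. Bounded dimension is assumed whenever $K\ge1$.

**Lemma 3.** *For every set $A$ of cells, $y(A)\le y^*(A^3)+CK|A|$.*

*Proof.* For $j\in\{1,2\}$, let $\sigma_j=m^{-2}\sum s_e$, where the sum is over the edges leaving $A^j$.

Suppose $d_e(u)\le\ell$ for such an edge $e$. Every cell in the support of $\varphi(u)$ is equal or adjacent to each endpoint of $e$, so it lies in $A^{j+1}\setminus A^{j-1}$. Moreover, $u$ satisfies $d_e(u)\le\ell$ for at most $m^2$ edges. Both $x$ and $\nu$ satisfy $M_e(\ell)\ge s_e$. Therefore
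$$\sigma_j\le y(A^{j+1}\setminus A^{j-1})\qquad\text{and}\qquad\sigma_j\le y^*(A^{j+1}\setminus A^{j-1}).$$

The difference $y-y^*$ comes from a flow of size at most $2\varepsilon(s_e+K)$ on each edge and a term of size at most $2K$ in each cell. Flows inside $A^j$ cancel. Hence $|y(A^j)-y^*(A^j)|\le\sigma_j+CK|A|$. Combining these facts in two ways gives
$$y(A)\le y(A^2)-\sigma_1\le y^*(A^3)+\sigma_2-\sigma_1+CK|A|,$$
$$y(A)\le y^*(A^1)+\sigma_1+CK|A|\le y^*(A^3)-\sigma_2+\sigma_1+CK|A|.$$
Average the two inequalities. ∎

**Lemma 4.** *From $\nu$ alone one can construct a text in $B(x;\lambda,CKD_\ell(x))$.*

*Proof.* Let $T$ be a set of tokens of $x$, and let $A$ be the union of the supports of $\varphi(u)$ for $u\in T$. Then $|T|\le y(A)$ and $|A|\le mD_\ell(x)$. All points of the cells in $A^3$ are within $11\Delta$ of $T$. We first construct a multiset of $n$ points.

*Case $K\ge1$.* Put $\lfloor y^*_z\rfloor$ points in each cell $z$, and add arbitrary points to reach $n$. By Lemma 3 and bounded degree, at least $|T|-CKD_\ell(x)$ of these points lie within $11\Delta$ of $T$. The deficiency form of Hall's theorem matches all but $CKD_\ell(x)$ tokens within that distance.

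*Case $K=0$.* Put $\delta=12\Delta$. By Lemma 3, the $\delta$-neighborhood of $T$ has $\nu$-mass at least $|T|$. By the fractional Hall theorem, $x$ can be transported to $\nu$ with moves of length at most $\delta$.

Choose a maximal subset of the support of $\nu$ with pairwise distances above $4\delta$, and move all mass to the nearest chosen point. Each chosen point is within $\delta$ of some token and receives all of that token's mass. So it has mass at least one.

Join chosen points at distance at most $10\delta$. The mass of each token lands in a single component, so every component has integer mass. Root a spanning tree of each component. Each non-root vertex sends its parent the fractional part of its subtree's mass, taken from its own mass. All masses become integers.

Mass has moved by at most $15\delta=180\Delta$ from $x$. By Hall's theorem there is a perfect matching within this distance.

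*Forming a text.* In both cases, all but $R_0\le CKD_\ell(x)$ points can be matched to $x$ within $180\Delta$. Take a maximum matching of the points to distinct positions in $[n]$, allowing positional cost at most $180\Delta$. It places at least $n-R_0$ points. Put the remaining words in the unused positions. The resulting text lies in $B(x;360\Delta,2R_0)$. ∎

### A.3. Proof for Theorem 1

Lemma 4 gives the distortion bound. Since Steps 3 and 4 are post-processing, it suffices to compare the laws of $(s,\tilde y)$. We may assume $r\le a$, as otherwise the first bound is trivial.

Call $e$ *active* if $M_e^x(\ell)>0$. A cluster of diameter at most $\ell$ contributes to $M_e^x(\ell)$ for at most $m^2$ edges. By (3), for every $K'\ge1$,
$$\sum_{e\text{ active}}\omega\big(M_e^x(\ell)/K'\big)\le68\,m^2E_\ell(x;K').\tag{4}$$

*Noise levels.* The functions $d_e$ are 1-Lipschitz, and sorting does not increase sup-distance. By Lemma 2, inactive edges contribute nothing to $1-\mathrm{BC}$. An active edge contributes at most $150\,\omega(M_e^x(\ell))r^2/a^2$.

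*Flows.* Suppose a token moves from $u$ to $u'$. The vector $\varphi(u')-\varphi(u)$ sums to zero, is supported on cells within $2a$ of $u$, and has $\ell_1$ norm at most $2mr/a$. Route its negative entries directly to its positive entries. Summing over tokens gives
$$y(x')-y(x)=\sum_eJ_e\,\partial e,\qquad|J_e|\le\frac{mr}{a}M_e^x(2a).\tag{5}$$

Fix a vector $s$ that is possible for $x$. By (2), the change (5) is produced by shifting each active $Z_e$ by at most $8m^3r/a$. The square root of the density of $Z_e$ has a derivative of squared $L^2$ norm $\pi^2/4$. Hence a shift by $t$ has
$$1-\mathrm{BC}\le\pi^2t^2/8.\tag{6}$$

Adding all contributions and using (4) gives $1-\mathrm{BC}\le Cm^8E_\ell(x)r^2/\ell^2$. This is the first bound, and (1) gives the radius.

In bounded dimension with $r\le c\lambda2^{-\log^*n}$, each contribution $v$ is at most $1/2$. Multiplying the coefficients and using $1-v\ge e^{-2v}$ gives the exponential bound. ∎

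### A.4. Proof for Theorem 2

Lemma 4 again gives the distortion bound. Assume $k\le cK$, since otherwise the bound on $\mathrm{BC}$ is trivial. Let $x_0\subseteq x$ and $x_0'\subseteq x'$ be the matched tokens.

*Noise levels.* Adding one entry to a sorted list changes the multiset of entries with ranks in $(K2^{j-1},K2^j]$ by at most one replacement. The law of the sampled list therefore changes by at most $\sum_j1/(K2^{j-1})=2/K$ in total variation. One token affects at most $m^2$ lists.

Thus all sampled lists of $x$ and $x_0$ can be coupled to agree except with probability $2m^2k/K$. The same holds for $x'$ and $x_0'$. With common ranks, the lists of $x_0$ and $x_0'$ are within distance $r$. Gluing these couplings, all sampled lists of $x$ and $x'$ are within distance $r$ with probability at least $1-4m^2k/K$.

The sampled list of $x$ at $e$ has at most $\lceil M_e^x(\ell)/K\rceil$ entries below $\ell$, and $\omega(\lceil t\rceil)=\omega(t)$. By Lemma 2, (4), and joint concavity, the two laws of $s$ have coefficient at least
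$$(1-Ck/K)\exp\big(-CE_\ell(x;K)r^2/\ell^2\big).$$

*Flows.* The difference $y(x')-y(x)$ is a flow satisfying the bound in (5), plus a vector of $\ell_1$ norm at most $2k$ from the unmatched tokens. Absorb the flow into the $Z_e$ as before. Absorb the remaining vector into the $Z_z$, which by (6) has coefficient at least $1-5k^2/K^2$. Multiplying the bounds proves the estimate, and (1) gives the certificate. ∎

### A.5. Overlap and Queries

**Lemma 5.** *Suppose that $\mathcal N(x)\in B(x;\lambda,R)$ always holds for $x\in\mathcal X$. Suppose also that $\mathrm{BC}(x,x')\ge\kappa>0$ for all $x,x'\in\mathcal X$ with $x'\in B(x;2r,2k)$. Then $Q(\mathcal X;r,k;\lambda,R)\le1+\lceil6/\kappa^2\rceil$.*

*Proof.* Call $x\in\mathcal X$ *$y$-good* if $\Pr[h(\mathcal N(x))\ne y]<\kappa^2/4$. By Cauchy–Schwarz, $\sum\min\{P,P'\}\ge\mathrm{BC}(P,P')^2/2$. Hence two good texts within $(2r,2k)$ have the same label. We may therefore define $g\equiv y$ on $B(x;r,k)$ for every $y$-good $x$, and define $g$ arbitrarily elsewhere.

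The defense abstains outside $\mathcal X$. Inside, it draws $1+\lceil6/\kappa^2\rceil$ samples and returns their label if they all agree. It is complete. It returns a label $y$ for which $x$ is not $y$-good with probability at most $(1-\kappa^2/4)^{6/\kappa^2}<1/4$. ∎

Now fix any sound and complete defense with at most $Q$ queries. Let $q_x(z)$ be the probability that it queries the text $z$ on input $x$ when $h\equiv0$. Let $q'_x(z)$ be the same probability when $h$ is the indicator of $B(x;\lambda,R)$. Each of these sums over $z$ to at most $Q$.

**Lemma 6.** *If $x,x'\in\mathcal X$ and $x'\in B(x;r,k)$, then*
$$\sum_{z\in B(x';\lambda,R)}\min\{q_x(z),q'_{x'}(z)\}\ge\tfrac12.$$

*Proof.* Let $h(z)=1$ exactly when $z\in B(x';\lambda,R)$ and $q'_{x'}(z)>q_x(z)$. In each of the two runs defining $q_x$ and $q'_{x'}$, the probability of querying a point where the oracle differs from $h$ is at most the displayed sum.

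Suppose the sum is below $1/2$. Then, with oracle $h$, the defense returns $0$ on $x$ and returns $1$ on $x'$, each with probability above $1/4$. Soundness forces both $g(x')=0$ and $g(x')=1$, a contradiction. ∎

### A.6. Hard Instances

Two nondecreasing sequences $F,F'$ *interlace* if $F(j)\le F'(j+1)$ and $F'(j)\le F(j+1)$ whenever these terms are defined.

**Lemma 7.** *For every integer $t\ge1$ there are an integer $J$ with $2^{\log^*t}/32\le J\le2^{\log^*t}$ and a random triple $(F,F',\chi)$ with the following properties. The sequences $F,F'\in\{0,\dots,t\}^J$ interlace, $\chi$ maps integers to $\{0,1\}$, and for every integer $s$,*
$$\Pr[\chi(s)=1\mid F]\le\tfrac1{16}\quad\text{whenever }F(1)\le s\le F(J),$$
$$\Pr[\chi(s)=0\mid F']\le\tfrac1{16}\quad\text{whenever }F'(1)\le s\le F'(J).$$

*Proof.* At stage $i$ the sequences have length $J=2^i$ and values at most $t_i$. Start with $t_0=1$, $F=(0)$, $F'=(1)$, and $\chi=\mathbf 1_{\{1\}}$. Both errors are zero.

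To pass to the next stage, let $Y$ be an independent uniform string of $t_i+1$ digits in base $2^{i+5}$. Identify such strings with the integers from $0$ to $t_{i+1}=2^{(i+5)(t_i+1)}-1$. Let $\mathrm{lo}(v)$ and $\mathrm{hi}(v)$ be the smallest and largest strings that share their first $v$ digits with $Y$. Define
$$\hat F=\big(\mathrm{lo}(F(1)),\dots,\mathrm{lo}(F(J)),\ \mathrm{hi}(F(J)),\dots,\mathrm{hi}(F(1))\big),$$
and define $\hat F'$ from $F'$ with the same $Y$. These sequences interlace, because $\mathrm{lo}$ is nondecreasing, $\mathrm{hi}$ is nonincreasing, and $\mathrm{lo}\le Y\le\mathrm{hi}$.

Let $v(s)$ be the length of the common prefix of $s$ and $Y$. Put $\hat\chi(s)=\chi(v(s))$ for $0\le s\le t_{i+1}$, and $\hat\chi(s)=0$ otherwise.

The sequence $\hat F$ reveals exactly $F$ and the first $F(J)$ digits of $Y$. Let $\hat F(1)\le s\le\hat F(2J)$. Then $\min\{v(s),F(J)\}$ is determined by $\hat F$ and lies in $[F(1),F(J)]$. Given $\hat F$, it differs from $v(s)$ with probability at most $2^{-i-5}$. The same holds for $\hat F'$. So each error grows by at most $2^{-i-5}$, and these increments sum to $1/16$.

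To bound the range, put $U_i=(i+5)(t_i+1)$. Then $2U_{i+1}=2(i+6)2^{U_i}\le2^{2U_i}$. By induction $t_i\le2U_i\le N_{i+4}$. Stage $i=\max\{0,\log^*t-5\}$ therefore has $t_i\le t$ and the required length. ∎

Say that an integer $s$ *fits* a vector $\beta\in[0,1]^t$ if
$$\#\{j:\beta_j\le1/3\}\le s\le\#\{j:\beta_j<2/3\}.$$

**Lemma 8.** *Let $0<\theta\le2^{-\log^*t}$. There are an integer $M\ge1$ with $M^{-2}\ge c\,\theta^2\omega(t)$ and a finitely supported exchangeable pair $(\beta,\beta')$ of nondecreasing vectors in $[0,1]^t$ with $\|\beta-\beta'\|_\infty\le\theta$, such that for every integer $s$ and every real function $f$,*
$$\mathbb Ef(\beta)^2\le200\Big(M^2\,\mathbb E\big(f(\beta)-f(\beta')\big)^2+\mathbb E\big[f(\beta)^2\mathbf 1\{s\text{ does not fit }\beta\}\big]\Big).$$

*Proof.* Take $(F,F',\chi)$ from Lemma 7 and put $M=\lceil1/(J\theta)\rceil\le2/(J\theta)$. Define $\beta^0_j=\#\{i:F(i)<j\}/J$ for $1\le j\le t$, and define $\beta^M$ from $F'$ in the same way. Interlacing gives $\|\beta^0-\beta^M\|_\infty\le1/J$.

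Interpolate linearly to obtain $\beta^0,\dots,\beta^M$. Let $(\beta,\beta')$ be a uniformly chosen consecutive pair, in random order.

Write $f_p=f(\beta^p)$, and let $\|\cdot\|$ denote the $L^2$ norm. Let $G^2$ and $V^2$ be the first and second terms in the parentheses of the statement. By Cauchy–Schwarz, $\|f_p-f_{p'}\|\le G$ for all $p,p'$.

Let $U$ be the event $s\notin[F(1),F(J)]$. The vector $\beta^0$ has $F(1)$ zero entries and $F(J)$ entries below one. So on $U$, the integer $s$ fits no $\beta^p$ with $p\le M/3$. These indices carry at least $1/6$ of the law of $\beta$. One of them therefore has $\|f_p\mathbf 1_U\|\le\sqrt6V$, which gives $\|f_0\mathbf 1_U\|\le\sqrt6V+G$. Applying Lemma 7 outside $U$, we get
$$\|f_0\mathbf 1_{\chi(s)=1}\|\le\tfrac14\|f_0\|+\sqrt6V+G.$$
The same argument at the other end gives
$$\|f_M\mathbf 1_{\chi(s)=0}\|\le\tfrac14\|f_M\|+\sqrt6V+G.$$

The two left sides sum to at least $\|f_0\|-G$, and $\|f_M\|\le\|f_0\|+G$. Thus $\|f_0\|\le10V+7G$. Every $f_p$ then has norm at most $10V+8G$, and $(10V+8G)^2\le200(V^2+G^2)$. ∎

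Take $D'$ independent pairs from Lemma 8, with lengths $t_1,\dots,t_{D'}$ and a common $\theta$. Write $\boldsymbol\beta=(\beta_1,\dots,\beta_{D'})$ and $\boldsymbol\beta'$ for the resulting tuples, and $\beta_{i,j}$ for the entries of $\beta_i$.

**Lemma 9.** *Let $r\le\lambda$, let $b\ge1$ be an integer, and let $T_1,\dots,T_{D'}\subseteq X$ have pairwise distances above $4\lambda$. Suppose each tuple is assigned a text $x(\boldsymbol\beta)\in\mathcal X$ such that:*

1. *at least $b\,\#\{j:\beta_{i,j}\le1/3\}$ tokens lie in $T_i$, for every $i$;*
2. *at most $b\,\#\{j:\beta_{i,j}<2/3\}$ tokens lie within $4\lambda$ of $T_i$, for every $i$;*
3. *$x(\boldsymbol\beta')\in B(x(\boldsymbol\beta);r,0)$ with probability at least $1/2$.*

*If $R=0$, or if all $t_i$ are equal and $R\le bD'/2000$, then*
$$Q(\mathcal X;r,k;\lambda,R)\ge\tfrac14\exp\Big(c\,\theta^2\sum_i\omega(t_i)\Big).$$

*Proof.* Fix a text $z$. Count its tokens within $2\lambda$ of $T_i$, divide by $b$, and round to a nearest integer $s_i$.

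Suppose $z\in B(x(\boldsymbol\beta);2\lambda,R)$. By conditions 1 and 2, $s_i$ fits $\beta_i$ unless $T_i$ contains at least $b/2$ unmatched tokens of $x(\boldsymbol\beta)$, or its $2\lambda$-neighborhood contains at least $b/2$ unmatched tokens of $z$. These neighborhoods are disjoint. So at most $4R/b\le D'/500$ coordinates fail to fit, and none fails if $R=0$.

Let $P_i$ be the self-adjoint operator $f\mapsto\mathbb E[f(\beta_i')\mid\beta_i]$. Put $\eta_i=1/(2M_i^2)$, where $M_i$ is the integer from Lemma 8. Let $W_i$ multiply by $(1+\eta_i)^{-1/2}$ where $s_i$ does not fit, and by one elsewhere. With $G,V$ as in the proof of Lemma 8,
$$\frac{\langle f,P_if\rangle}{\|W_i^{-1}f\|^2}=\frac{\|f\|^2-\eta_iG^2}{\|f\|^2+\eta_iV^2}\le1-\frac{\eta_i}{201}.$$
The self-adjoint operator $W_iP_iW_i$ has nonnegative entries, so its norm equals its largest eigenvalue. Its norm is therefore at most $1-\eta_i/201$.

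Define
$$f_z(\boldsymbol\beta)=\sqrt{q_{x(\boldsymbol\beta)}(z)}\ \mathbf 1\{z\in B(x(\boldsymbol\beta);2\lambda,R)\},$$
and define $f_z'$ in the same way from $q'$. On their supports, $\bigotimes W_i^{-1}$ equals one if $R=0$, and is at most $e^{\eta_1D'/1000}$ in the other case. Operator norms multiply under tensor products, and $1/201-1/500>1/400$. Hence
$$\mathbb E\,f_z(\boldsymbol\beta)f_z'(\boldsymbol\beta')\le e^{-\sum_i\eta_i/400}\,\|f_z\|\,\|f_z'\|.$$

Sum over $z$. By Lemma 6 and condition 3, the left sides sum to at least $1/4$. By Cauchy–Schwarz, $\sum_z\|f_z\|\|f_z'\|\le Q$. ∎

### A.7. Proof for Theorem 3

**Upper bound in (a).** A text in $\mathcal X_H$ has $D_\lambda(x)\le2D$. Apply (3) to each cluster $G$ with $t=n/(DK')$ and $v=|G|D/n$. This gives
$$E_\lambda(x;K')\le CD\,\omega\big(n/(DK')\big).$$

Let $C_1$ be the distortion constant in Theorem 2, and put $K=\lfloor R/(2C_1D)\rfloor$. If $K=0$, then $k=0$ and we use Theorem 1. Otherwise $R\ge CkD$ makes $k/K$ small, and we use Theorem 2.

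In both cases $D\max\{K,1\}=\Theta(D+R)$. So $\mathrm{BC}\ge\frac12e^{-C\Phi}$ for the attack parameters $(2r,2k)$, and Lemma 5 applies.

**Lower bound in (a).** Call one of the $H$ separated words the *filler*, and the other $H'=H-1$ words *markers*. Divide the text into $\lfloor n/(30\lambda)\rfloor$ blocks of length $30\lambda$, and put fillers in the leftover positions.

We use one coordinate for each pair of a block and a marker. Their number $D'$ satisfies $D/120\le D'\le D$. Put
$$t^*=\lfloor\lambda/H'\rfloor,\qquad b=\max\{1,\lceil2000R/D'\rceil\},\qquad t=\lfloor t^*/b\rfloor.$$
Since $t^*D'\ge n/120$ and $R\le cn$, we have $t\ge1$ and $t\ge cn/(D+R)$. Let $\delta=r/65\ge1$ and $\theta=\delta/(21\lambda)$.

*The texts.* Fix offsets $O_i\in[0,H')$, to be chosen below. Coordinate $i$ owns $bt$ copies of its marker, with real keys
$$3\lambda+(j-1)H'+O_i+21\lambda\,\beta_{i,\lceil j/b\rceil},\qquad1\le j\le bt.$$
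These keys are at least $H'$ apart. A block contains at most $\lambda$ markers. Its other words are fillers, with keys $1,2,\dots$. Sort each block by key, breaking ties in a fixed order. This defines $x(\boldsymbol\beta)\in\mathcal X_H$.

*Conditions 1 and 2.* A marker with key $v$ has a position in $[v,v+\lambda]$ within its block. All markers thus have positions in $[3\lambda,26\lambda]$. An entry at most $1/3$ gives positions at most $12\lambda$, and an entry at least $2/3$ gives positions at least $17\lambda$. Let $T_i$ consist of the positions from $3\lambda$ to $12\lambda$ of the block, paired with the marker. Conditions 1 and 2 of Lemma 9 and the separation of the $T_i$ follow.

*Condition 3.* From $\boldsymbol\beta$ to $\boldsymbol\beta'$, each key moves by at most $\delta$. A word can therefore pass only words whose keys were within $2\delta$ of its own. Suppose each interval $[p\delta,(p+1)\delta)$, for integer $p$, contains at most $12\delta$ marker keys in each block. Then every word moves by at most $5\cdot12\delta+4\delta+1\le r$ positions.

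If $H'\le\delta$, each interval always contains at most $H'+\delta\le2\delta$ marker keys.

If $H'>\delta$, the assumption on $r$ gives $\delta\ge\log_2n$. Fix $\boldsymbol\beta$ and choose the offsets independently and uniformly. Each coordinate puts at most one key in a given interval, and does so with probability at most $2\delta/H'$. The count is a sum of independent indicators with mean at most $2\delta$. By the Chernoff bound, it exceeds $12\delta$ with probability at most $2^{-12\delta}\le n^{-12}$. There are at most $n$ relevant intervals. Averaging over $\boldsymbol\beta$, some fixed choice of offsets satisfies condition 3.

Lemma 9 now gives $Q\ge\frac14\exp(cD'\omega(t)\theta^2)\ge\frac14e^{c\Phi}$.

**Part (b).** Use the same blocks and markers, and let $k'=\min\{k,t^*\}$. Reserve for each coordinate its own $k'$ positions among positions $3\lambda+1,\dots,4\lambda$ of its block. An independent fair bit decides whether all of them hold the marker or the filler. All other positions hold fillers. Call this text $x$, and obtain $x'$ by flipping the bit of a uniformly random coordinate $I$. Then $x'\in B(x;0,k')$.

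For a text $z$, let $n_i(z)$ count the tokens in the block of coordinate $i$ whose word is within $\lambda$ of its marker. If $z\in B(x;\lambda,R+k')$, only unmatched tokens can change these counts, so
$$\sum_i|n_i(z)-n_i(x)|\le2(R+k').$$
Call $i$ *bad* for $(x,z)$ if its term is at least $k'/2$. At most $4(R+k')/k'$ coordinates are bad. The same holds with $x'$ in place of $x$.

Every $z\in B(x';\lambda,R)$ lies in $B(x;\lambda,R+k')$, and $I$ is bad for $(x,z)$ or for $(x',z)$. The index $I$ is independent of $x$, and it is also independent of $x'$. Taking expectations in Lemma 6 gives
$$\frac12\le2Q\cdot\frac{4(R+k')}{k'D'}.$$
Since $k'D'\ge c\min\{kD,n\}$, part (b) follows. ∎

### A.8. Proof for Theorem 4

**Upper bound.** Let $\tilde x\in B(x;70\lambda,0)$. The matching carries the clusters of $x$ to clusters of $\tilde x$ of diameter at most $141\lambda$. Bounded dimension then gives $E_\lambda(\tilde x)\le CE_\lambda(x)$. Apply Theorem 1 and Lemma 5.

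**Lower bound.** Choose a maximal set of *centers* in $\Sigma$ with pairwise distances above $50\lambda$. From each center fix a shortest path of length $20\lambda$, which exists by the diameter assumption. Number its vertices from $0$. Distinct paths are more than $10\lambda$ apart.

Split the positions into consecutive windows of length $\lfloor4\lambda/\gamma\rfloor+1$, with one window if $\gamma=0$. Group the tokens of $x$ by window and nearest center. Each group has diameter at most $100\lambda$, so
$$\sum_G\omega(|G|)\ge E_{100\lambda}(x)\ge cE_\lambda(x).$$
Either the odd windows or the even windows carry at least half of this sum. Call their groups *selected*.

Give each selected group $G$ a coordinate of length $|G|$, and take $b=1$ and $\theta=r/(15\lambda)$. Replace the $j$-th word of $G$ by vertex $\lfloor15\lambda\beta_{G,j}\rfloor$ of its center's path. Replace every word of an unselected group by vertex $20\lambda$ of its center's path. No position changes, and the resulting text lies in $B(x;70\lambda,0)$.

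Let $T_G$ be the product of the window of $G$ with vertices $0,\dots,5\lambda$ of its path. Distinct selected windows are more than $4\lambda$ apart, so the sets $T_G$ are separated as Lemma 9 requires.

A word of $G$ with entry at most $1/3$ lies in $T_G$. A word of $G$ with entry at least $2/3$ is more than $4\lambda$ from $T_G$, and so is every word of another group. This gives conditions 1 and 2. Since $r$ is an integer, passing from $\boldsymbol\beta$ to $\boldsymbol\beta'$ changes each word by at most $r$, which gives condition 3.

Lemma 9 with $R=0$ yields $Q\ge\frac14\exp(cE_\lambda(x)r^2/\lambda^2)$. ∎
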